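# Optimal PAC-Bayesian Oracle Bounds for Learning from Weakly Dependent Time Series without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast one can learn to predict as well as the best of $M$ Lipschitz predictors, under quadratic loss, from $N$ samples of a bounded time series that is weakly dependent but need not be mixing. Alquier, Li and Wintenberger obtained the rate $\sqrt{\ln M/N}$ under Rio's weak dependence condition, and the fast rate $\ln M/N$ under uniform mixing. We show that the minimax rate under Rio's condition is $(\ln M/N)^{2/3}$. For Bernoulli shifts with the corresponding summability condition it is $(\ln M/N)^{3/4}$. More generally, we find the minimax rate, up to absolute constants, for every decay profile of the dependence. A single rule without tuning parameters attains all these rates, and the lower bounds hold for improper rules too. The upper bounds extend to general priors, recurrent predictors and sub-Gaussian noise.

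## 1 Introduction

An oracle inequality compares the true error of a learned model with the best true error in a reference class. For $M$ bounded predictors, quadratic loss and $N$ i.i.d. samples, the optimal difference is of order $\ln M/N$ [24, 8]. Extensions to time series usually assume mixing, which fails even for a first-order autoregression with Bernoulli noise [7]. *Weak dependence* asks only that Lipschitz functions of the future forget the past. It covers stable linear filters and contracting recurrent systems with arbitrary bounded i.i.d. noise.

Alquier and Wintenberger [6] developed PAC-Bayesian bounds for this setting from an inequality of Rio [23]. Alquier, Li and Wintenberger [5] then proved two results: the rate $N^{-1/2}$ under Rio's condition, and the rate $N^{-1}$ under a margin condition and uniform mixing. This leaves a question which, to our knowledge, has remained open:

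> *Does the fast rate hold under weak dependence alone? If not, what is the optimal rate?*

**Contribution:** We answer both parts.

1. Under Rio's condition the minimax rate is $(\ln M/N)^{2/3}$. The fast rate already fails for a real-valued series and two predictors satisfying the margin condition.
2. We find the minimax rate for every decay profile, jointly in $N$, $M$ and the confidence level. General weakly dependent processes and Bernoulli shifts with summable influences have different rates.
3. We prove a PAC-Bayesian oracle inequality with leading constant one for arbitrary priors. We also treat unbounded noise, and show that the fast rate returns in well-specified models.

To handle recurrent predictors we use an idea of Petreczky, Al Ahab and Leth [21]. They place an auxiliary error, in which the predictor has seen the infinite past, between the empirical and the true error. They bound the moment generating functions of the two differences separately, and then change measure. We keep their first difference and split the second along a chain of further auxiliary errors, each of which sees the past with twice the previous delay.

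**Related work:** The bounds of [21] concern linear state-space systems and are of order $N^{-1/2}$ up to logarithms. Nonlinear systems with bounded data are treated in [22]. Fast rates under mixing or related conditions appear in [2, 25]. Recent concentration results cover chains with infinite memory [4] and regenerative processes [9].

Without mixing, the closest results are the Bernstein inequalities of [15, 10]. Blocking at a single scale, as in these works and in [1, 2], leads to the rate $N^{-a/(a+1)}$ in our problem when the dependence at lag $r$ is $r^{-a}$. We show that the optimal exponent is $\min\{a,2a/(2a+1)\}$, which is larger for every $a>0$. In contrast, the exponent in the reservoir computing bound of [14] cannot be improved from Rademacher complexity and dependence coefficients alone (Remark E.3).

Dyadic sums of conditional expectations are a known tool for stationary sequences [19, 20]. Our learning rule is a variant of the star, greedy $Q$-aggregation and midpoint estimators [8, 12, 16], and its analysis uses the offset idea of [17].

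**Paper outline:** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses them. All proofs are in the appendices.

## 2 Problem formulation

### 2.1 Notation and terminology

We write $\mathbf P,\mathbf E$ for probability and expectation over the data, $E_\rho$ for an average over parameters, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. These are absolute in the statements of Section 3.

A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$. The sample size $N$ is dyadic, which can be arranged by discarding less than half of the data.

### 2.2 Problem formulation

Let $z_t=(x_t,y_t)$, $t\in\mathbb Z$, be a stationary process. The regressor $x_t$ lies in a separable metric space $(\mathcal X,d)$ and the label $y_t$ lies in $[-1,1]$. We put $d(z,z')=d(x,x')+|y-y'|$ and $\mathcal F_t=\sigma(z_s:s\le t)$.

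**Predictor class:**

**Assumption 2.1.** The predictors $f_\theta:\mathcal X\to[-1,1]$, $\theta\in\Theta$, are $1$-Lipschitz, and $f_\theta(x)$ is jointly measurable.

For a recurrent predictor, $x_t$ is the whole past, of which only a finite part is recorded. We therefore let the learner observe $(\tilde x_t,y_t)_{t=1}^N$, where
$$\frac1N\sum_{t=1}^N d(x_t,\tilde x_t)\le\varepsilon_N\quad\text{almost surely}.$$

**Data generator:** A *profile* is a nonincreasing sequence $\kappa=(\kappa_r)_{r\ge1}$ of nonnegative numbers. A *Bernoulli shift* is a process $z_t=H(\xi_t,\xi_{t-1},\dots)$ with i.i.d. innovations $\xi_t$. We index the arguments of $H$ by their lag $j\ge0$.

**Definition 2.2 (Dependence classes).**

- $\mathcal W(\kappa)$ consists of the processes such that, for all $r\ge1$ and all bounded $1$-Lipschitz $h$,
$$\Big|\mathbf E\Big[\frac1r\sum_{j=r}^{2r-1}h(z_j)\,\Big|\,\mathcal F_0\Big]-\mathbf Eh(z_0)\Big|\le\kappa_r\quad\text{a.s.}$$
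- $\mathcal V(\kappa)$ consists of the Bernoulli shifts with $d(H(e),H(e'))\le\kappa_r$ whenever $e_j=e'_j$ for all $j<r$.
- $\mathcal B(\kappa)$ consists of the Bernoulli shifts with
$$d(H(e),H(e'))\le\sum_{j\ge0}a_j\mathbf 1\{e_j\ne e_j'\}\tag{1}$$
for some influences $a_j\ge0$ satisfying $\sum_{j\ge r}a_j\le\kappa_r$ for all $r\ge1$.
- $\mathcal W_C$ consists of the processes satisfying *Rio's condition*: for every $n$ and every bounded $h$ that is $1$-Lipschitz for the metric $\sum_{j\le n}d(z_j,z_j')$,
$$\big|\mathbf E[h(z_1,\dots,z_n)\mid\mathcal F_0]-\mathbf Eh(z_1,\dots,z_n)\big|\le C\quad\text{a.s.}$$
- $\mathcal B_C$ consists of the Bernoulli shifts satisfying (1) with $\sum_jja_j\le C$.

The last two conditions are the ones used for bounded data in [5, 6, 21].

**Lemma 2.3.** We have $\mathcal B(\kappa)\subseteq\mathcal V(\kappa)\subseteq\mathcal W(\kappa)$. If $\sum_r\kappa_r\le C$ and $\kappa^C_r=C/r$, then
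$$\mathcal V(\kappa)\subseteq\mathcal W_C\subseteq\mathcal W(\kappa^C),\qquad \mathcal B(\kappa)\subseteq\mathcal B_C\subseteq\mathcal B(\kappa^C).$$

The proof is in Appendix A.

**Remark 2.4 (Forecasting).** Let $v_t\in[-1,1]$ satisfy Rio's condition with constant $C$. Take $y_t=v_t$ and $x_t=(v_{t-j})_{j\ge1}$, with $d(w,w')=\sum_jc_j|w_j-w_j'|$, identifying points at distance zero. Setting $v_s=0$ for $s\le0$ changes $h(z_1,\dots,z_n)$ by at most $\sum_jjc_j$, and leaves a $(1+\sum_jc_j)$-Lipschitz function of $v_1,\dots,v_n$. Hence $z\in\mathcal W_{C'}$ with $C'=(1+\sum_jc_j)C+2\sum_jjc_j$. Zero padding gives $\varepsilon_N=\sum_jjc_j/N$.

**Measure of prediction accuracy:** The true error, the empirical error and the empirical norm are
$$\mathcal L(f)=\mathbf E(y_0-f(x_0))^2,\qquad \hat{\mathcal L}_N(f)=\frac1N\sum_{t=1}^N(y_t-f(\tilde x_t))^2,\qquad \|f\|_N^2=\frac1N\sum_{t=1}^Nf(\tilde x_t)^2 .$$

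**The learning problem:** A *learning rule* maps the data measurably to a function $\hat f:\mathcal X\to[-1,1]$. This function need not be Lipschitz or belong to the class. Its *excess error* is $\mathcal L(\hat f)-\inf_\theta\mathcal L(f_\theta)$.

Fix $M\ge2$ and $\delta\in(0,1/4]$ with $N\ge\ln(M/\delta)$, and take $\tilde x_t=x_t$. The *minimax excess error* $\mathfrak R(\mathcal P)$ of a class $\mathcal P$ of processes is the infimum of the numbers $R$ with the following property. For every $\mathcal X$ and every $M$ predictors satisfying Assumption 2.1, some rule has excess error at most $R$, with probability at least $1-\delta$, under every process in $\mathcal P$.

### 2.3 Constants used in the bounds

Let $K=\ln(M/\delta)$, and let $m$ be the largest dyadic number not exceeding $N/K$. For dyadic $\tau\le T$ put
$$S(\tau,T)=\sum_{\substack{r\text{ dyadic}\\ \tau\le r\le T}}\kappa_r\sqrt r .$$
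With minima over dyadic $\tau\le m$, define
$$\psi_{\mathcal W}=\min_\tau\Big\{\frac\tau m+\frac{S(\tau,m)}{\sqrt m}\Big\},\qquad \psi_{\mathcal B}=\min_\tau\Big\{\frac\tau m+\frac{\kappa_\tau}{\sqrt m}\Big\}.$$
The term $\tau/m$ is the i.i.d. rate for $N/\tau$ samples. The second term accounts for dependence that lasts longer than $\tau$ steps.

## 3 Main result

Put $f_{\theta,\theta'}=(f_\theta+f_{\theta'})/2$ and
$$J(\theta,\theta')=\hat{\mathcal L}_N(f_{\theta,\theta'})+\tfrac18\|f_\theta-f_{\theta'}\|_N^2 .$$
For finite $\Theta$, the *greedy rule* picks $\hat\theta$ minimizing $\hat{\mathcal L}_N(f_\theta)$, then picks $\hat\theta'$ minimizing $J(\hat\theta,\cdot)$, and returns $f_{\hat\theta,\hat\theta'}$. It uses neither $\kappa$ nor $\delta$.

**Theorem 3.1 (Main result).** For every profile $\kappa$,
$$\mathfrak R(\mathcal W(\kappa))\asymp\mathfrak R(\mathcal V(\kappa))\asymp\min\{1,\psi_{\mathcal W}\},\qquad \mathfrak R(\mathcal B(\kappa))\asymp\min\{1,\psi_{\mathcal B}\}.$$
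With probability at least $1-\delta$, the excess error of the greedy rule is at most $1280\,\psi_{\mathcal W}+9\varepsilon_N$ on $\mathcal W(\kappa)$, and at most $1280\,\psi_{\mathcal B}+9\varepsilon_N$ on $\mathcal B(\kappa)$.

In particular, every notion of weak dependence between $\mathcal V(\kappa)$ and $\mathcal W(\kappa)$ has the same minimax rate. The next corollary answers the question of the introduction.

**Corollary 3.2.** For $1\le C\le m$,
$$\mathfrak R(\mathcal W_C)\asymp\Big(\frac{C\ln(M/\delta)}N\Big)^{2/3},\qquad \mathfrak R(\mathcal B_C)\asymp\sqrt C\,\Big(\frac{\ln(M/\delta)}N\Big)^{3/4}.$$

**Intuition behind the proof:** The upper bounds are proved in Appendix B, the lower bounds in Appendix C, and the corollary in Appendix D.

Consider two predictors at distance $\epsilon$ whose true errors differ by $\epsilon^2$. Telling them apart takes $\epsilon^{-2}$ independent samples. Rio's condition allows a component of amplitude $\epsilon$ to persist for $1/\epsilon$ steps, and this component can decide which predictor does better. The effective sample size is then $N\epsilon$, and $N\epsilon=\epsilon^{-2}$ gives $\epsilon^2=N^{-2/3}$. For general profiles, the lower bound superposes such components at all dyadic time scales.

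For the upper bound, we predict each block of $r$ losses from the information available $r$ steps before the block starts. Doubling $r$ changes the resulting auxiliary error by a martingale of size $\kappa_r\sqrt{r/N}$. Fluctuations below the scale $\tau$ are absorbed by the curvature of the loss.

**General priors:** Given a prior $\pi$ on $\Theta$ and $\lambda>0$, define a two-stage Gibbs posterior $\hat\rho$ on pairs $(\theta,\theta')$ by
$$\hat\rho(d\theta)\propto e^{-\lambda\hat{\mathcal L}_N(f_\theta)/2}\pi(d\theta),\qquad \hat\rho(d\theta'\mid\theta)\propto e^{-\lambda J(\theta,\theta')}\pi(d\theta').$$
Let $\hat f_\lambda=E_{\hat\rho}f_{\theta,\theta'}$.

**Theorem 3.3 (PAC-Bayesian oracle bound).** Let Assumption 2.1 hold, let $\tau\le T\le N$ be dyadic, and let $0<\lambda\le N/(640\tau)$. Put
$$\Psi=\begin{cases}128\lambda S(\tau,T)^2/N+8\kappa_T+9\varepsilon_N&\text{on }\mathcal W(\kappa),\\[2pt] 16\lambda\kappa_\tau^2/N+9\varepsilon_N&\text{on }\mathcal B(\kappa).\end{cases}$$
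Then, with probability at least $1-\delta$,
$$\mathcal L(\hat f_\lambda)\le\inf_\rho\Big\{E_\rho\mathcal L(f_\theta)+\frac{3\,\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}\lambda\Big\}+\Psi .$$

**Unbounded noise:** Truncating the innovations, as in [6, 21], removes the boundedness assumption at a logarithmic cost.

**Corollary 3.4 (Recurrent predictors).** Assume the following.

1. The vectors $e_t$ are i.i.d. with $\mathbf E\exp(\|e_t\|^2/s^2)\le2$.
2. The data are $v_t=F(e_t,e_{t-1},\dots)$, where $F(0)=0$ and $\|F(e)-F(e')\|\le\sum_{k\ge0}\alpha_k\|e_k-e'_k\|$. The label $y_t$ is the first coordinate of $v_t$.
3. The $M$ predictors are real functions of $(v_{t-j})_{j\ge1}$, with $f(0)=0$ and $|f(w)-f(w')|\le\sum_{j\ge1}c_j\|w_j-w'_j\|$.
4. $\sum_kk\alpha_k+\sum_jjc_j<\infty$.

Run the greedy rule on $v_1,\dots,v_N$, with the unobserved past set to zero. With probability at least $1-2\delta$, its excess error is at most $C'\ln(N/\delta)\,m^{-3/4}$. If $\alpha$ and $c$ decay geometrically, it is at most $C'\ln(N/\delta)\ln(2m)/m$. The constant $C'$ depends only on $s,\alpha,c$.

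**Well-specified models:** The obstruction to the fast rate disappears when the residual of the best predictor is a martingale difference.

**Proposition 3.5.** Let $z\in\mathcal W_C$ with $C\ge1$, and let $\tilde x_t=x_t$. Suppose that one of $M$ predictors satisfying Assumption 2.1 has $f_*(x_t)=\mathbf E[y_t\mid\mathcal F_{t-1},x_t]$. With probability at least $1-\delta$, the minimizer of the empirical error has excess error at most $72C\ln(6M/\delta)/N$.

## 4 Discussion on the bounds and conclusions

The table evaluates the minimax excess error for $m\ge2$, where $m\asymp N/\ln(M/\delta)$. Constants in the polynomial rows may depend on $a$.

| Dependence | Weakly dependent processes | Bernoulli shifts satisfying (1) |
|---|---|---|
| $\kappa_r=e^{-r}$ | $\ln m/m$ | $\ln m/m$ |
| $\kappa_r=r^{-a}$, $a>1/2$ | $m^{-2a/(2a+1)}$ | $m^{-(2a+1)/(2a+2)}$ |
| $\kappa_r=r^{-1/2}$ | $m^{-1/2}\ln m$ | $m^{-2/3}$ |
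| $\kappa_r=r^{-a}$, $0<a<1/2$ | $m^{-a}$ | $m^{-(2a+1)/(2a+2)}$ |
| $\mathcal W_C$, respectively $\mathcal B_C$ | $(C/m)^{2/3}$ | $\sqrt C\,m^{-3/4}$ |

Even geometric decay costs a logarithm. In fact, the i.i.d. rate $O(1/m)$ holds uniformly over $\mathcal W(\kappa)$ or $\mathcal B(\kappa)$ if and only if $\kappa_r=0$ for some $r$. Indeed, $\psi\le A/m$ forces $\tau\le A$ and $\kappa_\tau\le A/\sqrt m$.

Two points delimit the results. First, the learned object is a fixed function of the regressor, as in [5, 6, 21]. A forecaster that keeps updating during deployment faces a different problem, in which average regret $O(\ln M/N)$ is possible for arbitrary bounded sequences [11].

Second, $\mathfrak R$ is a worst case over regressor spaces. The lower bounds in $N$ and $\delta$ need only a scalar regressor, but the dependence on $M$ uses a dimension that grows with $M$. We do not determine the dependence on $M$ in a fixed dimension.

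## References

[1] B. Abélès, E. Clerico, G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600, 2024.

[2] A. Agarwal, J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* 59, 2013.

[3] P. Alquier. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216, 2021.

[4] P. Alquier, P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.

[5] P. Alquier, X. Li, O. Wintenberger. Prediction of time series by statistical learning: general losses and fast rates. *Dependence Modeling* 1, 2013.

[6] P. Alquier, O. Wintenberger. Model selection for weakly dependent time series forecasting. *Bernoulli* 18, 2012.

[7] D. Andrews. Non-strong mixing autoregressive processes. *J. Appl. Probab.* 21, 1984.

[8] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

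[9] I. Banerjee, P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119, 2026.

[10] G. Blanchard, O. Zadorozhnyi. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli* 25, 2019.

[11] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[12] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40, 2012.

[13] M. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1969.

[14] L. Gonon, L. Grigoryeva, J.-P. Ortega. Risk bounds for reservoir computing. *JMLR* 21, 2020.

[15] H. Hang, I. Steinwart. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *Ann. Statist.* 45, 2017.

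[16] V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR* 25, 2024.

[17] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[18] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[19] M. Maxwell, M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28, 2000.

[20] M. Peligrad, S. Utev, W. B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.* 135, 2007.

[21] M. Petreczky, M. Al Ahab, J. Leth. PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise. arXiv:2609.08740, 2026.

[22] M. Petreczky, J. Leth, E. Lukacs, B. Daroczy. From PAC bounds on the generalization error to PAC bounds on the parameter estimation error. arXiv:2611.09767, 2026.

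[23] E. Rio. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris* 330, 2000.

[24] A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[25] I. Ziemann, S. Tu, G. Pappas, N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. *ICML*, 2024.

## Appendix A. Proof of Lemma 2.3

The inclusion $\mathcal B(\kappa)\subseteq\mathcal V(\kappa)$ is immediate from (1).

Let $z\in\mathcal V(\kappa)$, and replace the innovations at times $s\le0$ by an independent copy. The resulting process $z'$ has the law of $z$, is independent of $\mathcal F_0$, and satisfies $d(z_j,z'_j)\le\kappa_j$ for $j\ge1$. This gives $z\in\mathcal W(\kappa)$, and also $z\in\mathcal W_C$ when $\sum_j\kappa_j\le C$.

Rio's condition applied to $\sum_{j=r}^{2r-1}h(z_j)$ gives $\mathcal W_C\subseteq\mathcal W(\kappa^C)$. The last two inclusions follow from $\sum_jja_j=\sum_{r\ge1}\sum_{j\ge r}a_j$ and $r\sum_{j\ge r}a_j\le\sum_jja_j$. ∎

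## Appendix B. Proofs of the upper bounds

For $1$-Lipschitz $f,g:\mathcal X\to[-1,1]$, define
$$\hat\Delta(g,f)=\hat{\mathcal L}_N(g)-\hat{\mathcal L}_N(f)+\tfrac1{10}\|g-f\|_N^2 .$$
We state two lemmas, deduce the theorems, and then prove the lemmas.

**Lemma B.1.** With $\lambda$ and $\Psi$ as in Theorem 3.3,
$$\mathbf E\exp\big(\lambda[\mathcal L(g)-\mathcal L(f)-\hat\Delta(g,f)]\big)\le e^{\lambda\Psi}.$$

**Lemma B.2.** For arbitrary real labels and predictions, and all $\theta,\theta',\theta''$,
$$\hat\Delta(f_{\theta,\theta'},f_{\theta''})\le J(\theta,\theta')-J(\theta,\theta'')+\tfrac12\hat{\mathcal L}_N(f_\theta)-\tfrac12\hat{\mathcal L}_N(f_{\theta''}).$$

**Proof of Theorem 3.3.** We use the Donsker–Varadhan formula [3, Lemma 2.2]: for bounded $X$,
$$\ln E_\pi e^{X}=\sup_\rho\{E_\rho X-\mathrm{KL}(\rho\|\pi)\},$$
with equality at the Gibbs distribution.

Apply it with the prior $\pi^{\otimes3}$, together with Lemma B.1, Fubini's theorem and Markov's inequality. With probability at least $1-\delta$, for all $\rho$,
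$$E_{\hat\rho}\mathcal L(f_{\theta,\theta'})-E_\rho\mathcal L(f_{\theta''})\le E_{\hat\rho\otimes\rho}\hat\Delta+\frac{\mathrm{KL}(\hat\rho\|\pi^{\otimes2})+\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}\lambda+\Psi .$$

Next, average Lemma B.2 over $\hat\rho\otimes\rho$ and compare each stage of $\hat\rho$ with $\rho$ by the same formula. The chain rule for $\mathrm{KL}$ gives
$$\lambda E_{\hat\rho\otimes\rho}\hat\Delta\le2\,\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\hat\rho\|\pi^{\otimes2}).$$
Combine the two displays and use $\mathcal L(\hat f_\lambda)\le E_{\hat\rho}\mathcal L(f_{\theta,\theta'})$. ∎

**Proof of the upper bounds in Theorem 3.1.** Fix a predictor $f_*$ in the class. Let $\psi$ denote $\psi_{\mathcal W}$ or $\psi_{\mathcal B}$, let $\tau$ attain it, and take $T=m$. Put $S=S(\tau,m)$ on $\mathcal W(\kappa)$ and $S=\kappa_\tau$ on $\mathcal B(\kappa)$. Choose
$$1/\lambda=\max\{640\tau/N,\ 8S/\sqrt{NK}\}.$$
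Then
$$\frac{2K}\lambda+\frac{128\lambda S^2}N\le\frac{1280\tau}m+\frac{32S}{\sqrt m}.$$
On $\mathcal W(\kappa)$ we also have $8\kappa_m\le8S/\sqrt m$.

Apply Lemma B.1, Markov's inequality and a union bound over $M^2$ pairs, noting that $\ln(M^2/\delta)\le2K$. With probability at least $1-\delta$,
$$\mathcal L(f_{\theta,\theta'})-\mathcal L(f_*)\le\hat\Delta(f_{\theta,\theta'},f_*)+1280\psi+9\varepsilon_N\qquad\text{for all }\theta,\theta'.\tag{2}$$
By Lemma B.2 the greedy pair has $\hat\Delta\le0$. Take for $f_*$ the best predictor. Since the excess error never exceeds $4$, the upper bounds on $\mathfrak R$ follow. ∎

**Proof of Lemma B.2.** The parallelogram identity gives
$$J(\theta,\theta'')=\tfrac12\hat{\mathcal L}_N(f_\theta)+\tfrac12\hat{\mathcal L}_N(f_{\theta''})-\tfrac18\|f_\theta-f_{\theta''}\|_N^2 .$$
The triangle inequality through $f_\theta$ and $(a+b)^2\le10(a^2/2+b^2/8)$ give
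$$\tfrac1{10}\|f_{\theta,\theta'}-f_{\theta''}\|_N^2\le\tfrac18\|f_\theta-f_{\theta'}\|_N^2+\tfrac18\|f_\theta-f_{\theta''}\|_N^2 .$$
Substitute both into the definition of $\hat\Delta$. ∎

**Proof of Lemma B.1.** Let $\varphi(z)=(y-g(x))^2-(y-f(x))^2$ and $\mu=\mathbf E\varphi(z_0)$. Then $\varphi$ is $8$-Lipschitz, $|\varphi|\le4$ and $\varphi^2\le16(g-f)^2$. On $\mathcal B(\kappa)$, let $\mathcal F_t$ denote the filtration of the innovations throughout this proof.

For dyadic $r\le N$, let $\varphi_{r,i}$ be the average of $\varphi(z_t)$ over $(i-1)r<t\le ir$. Define
$$V_0=\frac1N\sum_{t=1}^N\varphi(z_t),\qquad V_r=\frac rN\sum_{i=1}^{N/r}\mathbf E[\varphi_{r,i}\mid\mathcal F_{(i-2)r}],\qquad U=\frac1N\sum_{t=1}^N(g-f)^2(x_t).$$

*Step 1: from the finite to the infinite past.* The function $\varphi+(g-f)^2/10$ is $9$-Lipschitz. Therefore
$$\mu-\hat\Delta(g,f)\le(\mu-V_\tau)+(V_\tau-V_0-U/10)+9\varepsilon_N.\tag{3}$$

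*Step 2: scales below $\tau$.* Let $u=1/160$ and
$$A_i=\mathbf E[\varphi_{\tau,i}\mid\mathcal F_{(i-2)\tau}]-\varphi_{\tau,i}-u\varphi_{\tau,i}^2 .$$
Since $e^{-v-v^2}\le1-v$ for $|v|\le1/2$, we have $\mathbf E[e^{uA_i}\mid\mathcal F_{(i-2)\tau}]\le1$. The variable $A_i$ is $\mathcal F_{i\tau}$-measurable. Hence $\mathbf E\exp(u\sum A_i)\le1$ when the sum runs over even $i$ only, or over odd $i$ only.

Cauchy–Schwarz now gives $\mathbf E\exp(\frac u2\sum_iA_i)\le1$. Moreover $\sum_i\varphi_{\tau,i}^2\le16NU/\tau$, so $\sum_iA_i\ge\frac N\tau(V_\tau-V_0-U/10)$. By Jensen's inequality,
$$\mathbf E\,e^{s(V_\tau-V_0-U/10)}\le1\qquad\text{for }0\le s\le N/(320\tau).\tag{4}$$

*Step 3: scales above $\tau$ on $\mathcal W(\kappa)$.* By stationarity and the tower property,
$$|\mathbf E[\varphi_{r,i}\mid\mathcal F_{(i-2)r}]-\mu|\le8\kappa_r .$$
In particular $|\mu-V_T|\le8\kappa_T$.

For dyadic $r<T$, let $X_k$ be the mean of these conditional expectations for $i=2k-1$ and $i=2k$. Put $\mathcal G_k=\mathcal F_{(2k-2)r}$. Then $X_k$ is $\mathcal G_k$-measurable, lies in a fixed interval of length $16\kappa_r$, and
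$$V_r-V_{2r}=\frac{2r}N\sum_{k=1}^{N/(2r)}\big(X_k-\mathbf E[X_k\mid\mathcal G_{k-1}]\big).$$
Hoeffding's lemma gives $\ln\mathbf Ee^{s(V_{2r}-V_r)}\le64s^2r\kappa_r^2/N$.

Combine the scales $\tau\le r<T$ by Hölder's inequality, with reciprocal exponents proportional to $\kappa_r\sqrt r$. Scales with $\kappa_r=0$ contribute nothing. For $s\ge0$ we obtain
$$\ln\mathbf Ee^{s(\mu-V_\tau)}\le8s\kappa_T+64s^2S(\tau,T)^2/N.\tag{5}$$

*Step 4: scales above $\tau$ on $\mathcal B(\kappa)$.* In $V_\tau$, the term coming from time $t$ depends on $\xi_l$ only if $t-l\ge\tau$. Changing $\xi_l$ therefore changes $V_\tau$ by at most
$$b_l=\frac8N\sum_{\substack{1\le t\le N\\ t-l\ge\tau}}a_{t-l}.$$
We have $b_l\le8\kappa_\tau/N$ and $\sum_lb_l\le8\kappa_\tau$.

McDiarmid's inequality [18] bounds the centered log-moment generating function by $s^2\sum_lb_l^2/8$. It extends to countably many variables by bounded martingale convergence. Since $\mathbf EV_\tau=\mu$,
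$$\ln\mathbf Ee^{s(\mu-V_\tau)}\le8s^2\kappa_\tau^2/N.\tag{6}$$

To finish, apply Cauchy–Schwarz to (3), and use (4) together with (5) or (6) at $s=2\lambda$. ∎

## Appendix C. Proofs of the lower bounds

All lower bounds use one construction. Let $\Phi$ be the standard normal distribution function, and let $\operatorname{clip}(v)=\max\{-1,\min\{1,v\}\}$. Fix

- an amplitude $\epsilon\in(0,1]$;
- a link $\chi\in\{\operatorname{clip},\operatorname{sign}\}$;
- a measurable, odd, coordinatewise nondecreasing function $G:\mathbb R^m\to[-1,1]$.

Let $p=\lfloor M/2\rfloor$. For $t\in\mathbb Z$ and $i\le p$, take independent uniform signs $y_t$, variables $\eta_{t,i}$ with density $\phi(v)=e^{-|v|}/2$, and unit-variance Gaussians $\zeta_{t,i}$. Set
$$D_{t,i}=\chi\big(\eta_{t,i}+G(\zeta_{t,i},\dots,\zeta_{t-m+1,i})\big),\qquad x_t=\epsilon\,y_tD_t\in[-\epsilon,\epsilon]^p,$$
and use the maximum norm on regressors.

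Under $\mathbf P_0$ all the Gaussians are centered. Under $\mathbf P_{i,\sigma}$, with $\sigma=\pm1$, the variables $\zeta_{t,i}$ have mean $\sigma\beta$ and the others are centered. Each of these processes is a Bernoulli shift with innovations $(y_t,\eta_t,\zeta_t)$.

The predictors are $f_{i,\sigma}(x)=\sigma\gamma x_i/\epsilon$, with one repeated if $M$ is odd. They satisfy Assumption 2.1 when $0<\gamma\le\epsilon$. Finally, put
$$\Gamma=\mathbf EG(\zeta+\beta\mathbf 1),\qquad\zeta\sim\mathcal N(0,I_m).$$

**Lemma C.1.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\beta=c_0/\sqrt m$, and suppose that
$$0<\Gamma/(3\sqrt M)\le\gamma\le\min\{\epsilon,\Gamma/3\}.$$
Then for every learning rule there is a pair $(i,\sigma)$ such that, under $\mathbf P_{i,\sigma}$, the excess error exceeds $\gamma\Gamma/6$ with probability greater than $\delta$.

**Proof of the lower bounds in Theorem 3.1.** Take $\chi=\operatorname{clip}$, and let $\psi$ be the claimed rate. We choose $G$ and $\epsilon$ so that the processes lie in the required class, $\epsilon^2\ge\psi/4$, and $\Gamma\ge c_0\epsilon/32$.

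Scaling $G$ down preserves the dependence bounds verified below, so we may then assume $\Gamma=c_0\epsilon/32$. Lemma C.1 with $\gamma=\Gamma/3$ gives the lower bound $\Gamma^2/18$, which is at least an absolute constant times $\psi$.

*The class $\mathcal V(\kappa)$.* Let $\psi=\min\{1,\psi_{\mathcal W}\}$ and $\epsilon=\sqrt\psi$. Put $k_1=\epsilon$, $k_r=\min\{\kappa_r,\epsilon\}$ for dyadic $2\le r\le m$, and $k_{2m}=0$. With sums over dyadic $r\le m$, define
$$G(v)=\frac1{2\epsilon}\sum_r(k_r-k_{2r})\operatorname{sign}(v_0+\dots+v_{r-1}).$$

If two innovation sequences agree at lags below $l\ge1$, only the terms with $r>l$ can differ. The two values of $z$ are then at distance at most $\sum_{r>l}(k_r-k_{2r})\le\kappa_l$. So the processes belong to $\mathcal V(\kappa)$.

Since $2\Phi(v)-1\ge v/2$ on $[0,1]$, summation by parts gives
$$\Gamma\ge\frac{\beta}{4\epsilon}\sum_r(k_r-k_{2r})\sqrt r\ge\frac{c_0}{16\epsilon}\,\Sigma,\qquad\Sigma=\sum_rk_r\sqrt{r/m}.$$
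It suffices to show that $\Sigma\ge\psi/2$. Let $\tau$ be the largest dyadic number with $k_\tau=\epsilon$.

- If $\tau/m\ge\psi/4$, the term $r=\tau$ alone is at least $\psi/2$.
- Otherwise $2\tau\le m$ and $k_r=\kappa_r$ for $2\tau\le r\le m$. Hence $\psi\le2\tau/m+\Sigma\le\psi/2+\Sigma$.

By Lemma 2.3, the bound also holds for $\mathcal W(\kappa)$.

*The class $\mathcal B(\kappa)$.* Let $\psi=\min\{1,\psi_{\mathcal B}\}$, and let $\tau$ be the largest dyadic number not exceeding $\max\{1,m\psi/2\}$. Put $\epsilon=\sqrt{\tau/m}$, so that $\epsilon^2\ge\psi/4$, and
$$G(v)=\operatorname{clip}\Big(\frac1{3\sqrt\tau}\sum_{j<\tau}\operatorname{sign}v_j\Big).$$

Condition (1) holds with $a_0=4$, with $a_j=1/\sqrt m$ for $1\le j<\tau$, and with $a_j=0$ otherwise. For $\tau=1$ there is nothing more to check. For $\tau\ge2$ we have $\tau/m\le\psi/2$, so the definition of $\psi_{\mathcal B}$ gives $\kappa_\tau/\sqrt m\ge\psi/2\ge\tau/m$. Thus $\sum_{j\ge1}a_j\le\kappa_\tau$, and the processes belong to $\mathcal B(\kappa)$.

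To bound $\Gamma$, let the signs have common mean $\nu\in[0,\beta]$, and let $Z$ be the sum of $\tau-1$ of them. Then $\mathbf EZ^2\le2\tau$, and
$$\frac{d}{d\nu}\mathbf EG=\frac\tau2\,\mathbf E\Big[\operatorname{clip}\frac{Z+1}{3\sqrt\tau}-\operatorname{clip}\frac{Z-1}{3\sqrt\tau}\Big]\ge\frac{\sqrt\tau}3\,\mathbf P(|Z|\le2\sqrt\tau)\ge\frac{\sqrt\tau}6 .$$
Integrating up to $\nu=2\Phi(\beta)-1\in[\beta/2,\beta]$ gives $\Gamma\ge c_0\epsilon/12$. ∎

**Proof of Lemma C.1.** We drop the time index for one-time marginals, and put $\Lambda=\gamma\Gamma/3$. By monotonicity and oddness, $G(\zeta+\beta\mathbf 1)-G(\zeta)$ is nonnegative and has mean $\Gamma$.

*Step 1: the correct predictor gains $\Lambda$.* The odd function $v\mapsto\mathbf E\chi(\eta+v)$ has derivative at least $1/3$ on $[-1,1]$. Indeed, the derivative is at least $(1-e^{-2})/2$ for $\operatorname{clip}$, and at least $e^{-1}$ for $\operatorname{sign}$. Hence $\sigma\mathbf E_{i,\sigma}D_i\ge\Gamma/3$, and
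$$\mathcal L_{i,\sigma}(f_{i,\sigma})=\mathbf E_{i,\sigma}(1-\sigma\gamma D_i)^2\le1-\tfrac23\gamma\Gamma+\gamma^2\le1-\Lambda.\tag{7}$$

*Step 2: no function gains $\Lambda/2$ under many hypotheses.* Fix $g:\mathcal X\to[-1,1]$, and call $(i,\sigma)$ *good* if $\mathcal L_{i,\sigma}(g)\le1-\Lambda/2$.

A good pair has $\mathbf E_{i,\sigma}[yg(x)]>0$. The law of $(x,y)$ under $\mathbf P_{i,-}$ is the law of $(x,-y)$ under $\mathbf P_{i,+}$. So at most $p$ pairs are good.

For a second bound, let $q_0$ and $q_\beta$ be the densities of $\eta+G(\zeta)$ and $\eta+G(\zeta+\beta\mathbf 1)$. Both lie between $\phi/e$ and $e\phi$. The map $b\mapsto\phi(v-b)$ is $e\phi(v)$-Lipschitz on $[-1,1]$, so $|q_\beta-q_0|\le e\Gamma\phi$.

Bounds on a likelihood ratio are preserved when $\chi$ is applied. Thus the law of $(D,y)$ under $\mathbf P_{i,\sigma}$ has density $1+w(\sigma D_i)$ with respect to $\mathbf P_0$, where
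$$\mathbf E_0w(\sigma D_i)=0,\qquad|w|\le e^2\Gamma,\qquad1+w\ge e^{-2}.$$

Write $\|g\|^2=\mathbf E_0g(x)^2$ and $c_{i,\sigma}=\mathbf E_0[yg(x)w(\sigma D_i)]$. Under $\mathbf P_0$ the vector $D$ is symmetric, so $\mathbf E_0[yg(x)]=0$. Therefore
$$1-\mathcal L_{i,\sigma}(g)\le2c_{i,\sigma}-e^{-2}\|g\|^2 .$$
If a pair is good, then $\|g\|>0$, and the arithmetic–geometric mean inequality gives $c_{i,\sigma}^2\ge\Lambda\|g\|^2/(2e^2)$.

For fixed $\sigma$, the variables $w(\sigma D_i)$ are orthogonal under $\mathbf P_0$. Bessel's inequality gives $\sum_ic_{i,\sigma}^2\le e^4\Gamma^2\|g\|^2$. The number of good pairs is therefore at most
$$4e^6\Gamma^2/\Lambda\le36e^6\sqrt M .$$

*Step 3: testing.* Let $\Omega_{i,\sigma}$ be the event that $(i,\sigma)$ is good for the output of the rule. Since $2p\ge M/2$, some pair satisfies
$$\mathbf P_0(\Omega_{i,\sigma})\le q:=\min\{1/2,\ 72e^6/\sqrt M\}.$$

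The data depend on at most $2N$ of the Gaussians whose mean is shifted. Also $m>N/(2K)$, so $\beta\sqrt{2N}\le2c_0\sqrt K$. Put $Q(u)=\Phi^{-1}(1-u)$. The Neyman–Pearson lemma gives
$$\mathbf P_{i,\sigma}(\Omega_{i,\sigma})\le\Phi\big(2c_0\sqrt K-Q(q)\big).$$

We have $Q(q)\ge0$, and $Q(u)\asymp\sqrt{\ln(1/u)}$ for $u\le1/4$. If $M\ge(72e^6)^4$, then $q\le M^{-1/4}$. Otherwise $K\asymp\ln(1/\delta)$. In both cases $Q(q)+Q(\delta)\ge c\sqrt K$ for an absolute $c>0$.

Choosing $c_0=\min\{1,c/3\}$ yields $\mathbf P_{i,\sigma}(\Omega_{i,\sigma})<1-\delta$. Outside this event the excess error exceeds $\Lambda/2$, by (7). ∎

## Appendix D. Proofs of the remaining statements

**Proof of Corollary 3.2.** Let $\tau\le m$ be dyadic. The profile $\kappa^C$ satisfies
$$\psi_{\mathcal W}\le\frac\tau m+\frac{4C}{\sqrt{\tau m}},\qquad\psi_{\mathcal B}\le\frac\tau m+\frac C{\tau\sqrt m}.$$
The profile $\kappa_r=(C/\tau)\mathbf 1\{r\le\tau\}$ has sum $C$ and satisfies
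$$\psi_{\mathcal W}\ge\min\Big\{\frac\tau m,\frac C{\sqrt{\tau m}}\Big\},\qquad\psi_{\mathcal B}\ge\min\Big\{\frac\tau m,\frac C{\tau\sqrt m}\Big\}.$$
Take the largest dyadic $\tau\le(C^2m)^{1/3}$ for $\mathcal W_C$, and the largest dyadic $\tau\le C^{1/2}m^{1/4}$ for $\mathcal B_C$. Now apply Lemma 2.3 and Theorem 3.1. ∎

**Proof of Corollary 3.4.** Here $C'$ may change from line to line. Put
$$\omega_k=\alpha_k+\sum_{j=1}^kc_j\alpha_{k-j},\qquad R=2s\sqrt{\ln(N/\delta)},\qquad B=R\|\omega\|_1 .$$
Then $\sum_kk\omega_k<\infty$, and we may assume $\omega\ne0$.

Replace $e_t$ by $e_t\mathbf 1\{\|e_t\|\le R\}$. Labels and predictions are then bounded by $B$. Divide them by $B$, and use the distance $\sum_jc_j\|w_j-w_j'\|/B$ on pasts. Assumption 2.1 holds, condition (1) holds with $a_k=2\omega_k/\|\omega\|_1$, and $\varepsilon_N\le\sum_jjc_j/N$.

Thus (2) applies to the truncated data, with its remainder multiplied by $B^2$. In it, $\psi_{\mathcal B}\le C'm^{-3/4}$, and $\psi_{\mathcal B}\le C'\ln(2m)/m$ in the geometric case.

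It remains to undo the truncation. Define
$$A_t=\sum_k\omega_k\|e_{t-k}\|,\qquad A'_t=\sum_k\omega_k\|e_{t-k}\|\mathbf 1\{\|e_{t-k}\|>R\}.$$
The label and all predictions at time $t$, with finite or infinite past, are bounded by $A_t$ both before and after truncation. Truncation changes them by at most $A_t'$. By Cauchy–Schwarz,
$$\mathbf EA_tA_t'\le C'e^{-R^2/(4s^2)}=C'\delta/N .$$

So every true error changes by at most $C'/N$. By Markov's inequality, with probability at least $1-\delta$, every $\hat\Delta(f_{\theta,\theta'},f_*)$ also changes by at most $C'/N$. Hence (2) transfers to the original data with an extra term $C'/N$. For those data the greedy pair has $\hat\Delta\le0$, by Lemma B.2. ∎

**Proof of Proposition 3.5.** Fix a predictor $f$. Put $\Delta_t=(f-f_*)(x_t)$, $\varphi_t=\Delta_t^2/4$ and $\mu=\mathbf E\varphi_t$. The excess error of $f$ is $4\mu$, and $\varphi_t\in[0,1]$ is a $2$-Lipschitz function of $z_t$. We may assume $\mu>0$.

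We first bound $\mu$ by its empirical counterpart, using a multiplicative form of Gordin's martingale approximation [13]. For an integer $L\ge2C/\mu$, define
$$h_t=\frac1L\sum_{n=1}^L\sum_{r=1}^n\big(\mathbf E[\varphi_{t+r}\mid\mathcal F_t]-\mu\big).$$
Rio's condition gives $|h_t|\le2C$. With $\mu'=\mu-2C/L\ge0$, it also gives
$$\mathbf E[h_t+\varphi_t\mid\mathcal F_{t-1}]=h_{t-1}+\frac1L\sum_{n=1}^L\mathbf E[\varphi_{t+n}\mid\mathcal F_{t-1}]\ge h_{t-1}+\mu' .$$

Let $s=1/(4C)$ and $u_t=1-sh_t\in[1/2,3/2]$. Since $e^{-4s\varphi_t}\le1-2s\varphi_t$,
$$\mathbf E[u_te^{-4s\varphi_t}\mid\mathcal F_{t-1}]\le\mathbf E[u_t-s\varphi_t\mid\mathcal F_{t-1}]\le u_{t-1}-s\mu'\le u_{t-1}e^{-2s\mu'/3}.$$
Iterating and letting $L\to\infty$, we get $\mathbf Ee^{-4s\sum_t\varphi_t}\le3e^{-2sN\mu/3}$. Put $\delta'=\delta/(2M)$. With probability at least $1-\delta'$,
$$\mu\le\frac6N\sum_t\varphi_t+\frac{6C\ln(3/\delta')}N.\tag{8}$$

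The residuals $n_t=y_t-f_*(x_t)$ are conditionally centered and have conditional range at most $2$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta'$,
$$\tfrac12\sum_tn_t\Delta_t-\tfrac18\sum_t\Delta_t^2\le\ln(1/\delta').\tag{9}$$

Take a union bound over the predictors. The empirical minimizer satisfies $\sum_t\Delta_t^2\le2\sum_tn_t\Delta_t$, so (9) gives $\sum_t\varphi_t\le2\ln(1/\delta')$. Substituting into (8) proves the claim. ∎

## Appendix E. Remarks on the relationship with earlier bounds

**Remark E.1 (A real-valued series).** The lower bound $N^{-2/3}$ holds in the forecasting setting of [5]. Take $M=2$, $\delta=1/4$ and the processes used for $\mathcal W_C$, so that $x_t$ is scalar. Define
$$v_t=y_t/2+x_{t+1}/4 .$$
Replacing the innovations up to time $1$ changes $v_1$ by at most $3/2$, and changes $v_j$ by at most $\kappa_j/4$ for $j\ge2$. Hence $v$ satisfies Rio's condition with constant $C+2$.

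The value $x_{t+1}=4v_t-2\operatorname{sign}v_t$ is a $4$-Lipschitz function of $v_t$ on its range. Thus $f_{1,\pm}(x_{t+1})/2$ are $1$-Lipschitz one-lag forecasts of $v_{t+1}$. For any one-lag forecast $h$,
$$\mathbf E(v_{t+1}-h(v_t))^2=\tfrac14\mathbf E(y_{t+1}-2h(v_t))^2+\tfrac1{16}\mathbf Ex_0^2 .$$
Averaging $h$ over the independent sign $y_t$ cannot increase this error. The sample $v_1,\dots,v_N$ still involves at most $2N$ shifted Gaussians. So Lemma C.1 applies, with its bound divided by $4$.

The loss difference between the worse and the better forecast has mean at least $\gamma^2$ and second moment at most $9\gamma^2/4$. The margin condition, which bounds this second moment by a constant times the mean, therefore holds.

**Remark E.2 (Euclidean regressors).** Take $\chi=\operatorname{sign}$ and $G(v)=\operatorname{sign}(v_0+\dots+v_{\tau-1})$. The regressor takes values in $\{\pm\epsilon\}^p$, whose distinct points are all at distance $2\epsilon$. This set embeds isometrically in a Euclidean space. The processes lie in $\mathcal V(\kappa)$ for $\kappa_r=2\epsilon\mathbf 1\{r<\tau\}$.

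Choose $\tau$ as in the proof of Corollary 3.2 for $\mathcal W_C$, and take $\epsilon=\frac12\sqrt{\tau/m}$ and $\gamma=\Gamma/3$. Then $\sum_r\kappa_r\le C$ and $c_0\epsilon\le\Gamma\le2\epsilon$. Lemma C.1 gives the full lower bound $(C/m)^{2/3}$ with Euclidean regressors.

**Remark E.3 (Rademacher complexity).** For dependence decaying as $r^{-a}$, and classes whose Rademacher complexity on $k$ independent samples is $O(k^{-1/2})$, the bound of [14] is of order $N^{-a/(2a+1)}$. These two quantities alone cannot give a better exponent.

To see this, use the construction of Remark E.2 with $\delta=1/4$, $\ln M\asymp N^{2a/(2a+1)}$, $\tau=m$ and $\gamma=\epsilon=m^{-a}/2$. The processes lie in $\mathcal V((r^{-a})_{r\ge1})$, and $\Gamma=2\Phi(c_0)-1$ is a constant. The Rademacher complexity of $M$ functions bounded by $\epsilon$ is at most $\epsilon\sqrt{2\ln M/k}=O(k^{-1/2})$. For large $N$, Lemma C.1 shows that for every rule, one of these processes gives excess error at least of order $\epsilon\asymp N^{-a/(2a+1)}$ with probability above $1/4$.
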